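\documentclass[a4paper]{article}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Estimation of the invariant density for asynchronously observed diffusion processes: the sharp exponent of the asynchronicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pointwise estimation of the invariant density of a diffusion in dimension $d\ge2$ whose components are recorded at different times. The drift and the diffusion matrix are unknown, the process need not be reversible, and the density has anisotropic H\"older smoothness $\beta_1\le\dots\le\beta_d$. Amorino and Gloter bounded the contribution of the asynchronicity $\Delta'$ to the quadratic risk by a multiple of $\Delta'$. We construct an extrapolated kernel estimator whose risk, for every deterministic design, is at most of the order of the synchronous rate plus $(\Delta')^{\kappa-\eps}$. The exponent $\kappa>1$ is an explicit function of $\beta_1$, $\beta_2$ and the smoothness of the coefficients, and has three regimes. We prove that no estimator achieves a larger exponent. As a consequence we obtain the minimax exponent for staggered designs. In the isotropic case, with a $C^r$ diffusion coefficient and a $C^{r-1}$ drift, the critical sampling step has the same exponent as for synchronous data if and only if $\beta\le2r$.

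\medskip\noindent
Non-parametric estimation, invariant density, ergodic diffusion, asynchronous observations, minimax rate, Richardson extrapolation, homogenization.
\end{abstract}

\section{Introduction}

Consider the stationary solution of
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t b(X_s)\,ds+\int_0^t a(X_s)\,dW_s,\qquad t\in[0,T],
\end{equation}
where $W$ is a Brownian motion in $\R^d$, $d\ge2$, and both coefficients are unknown. The component $X^l$ is recorded on its own finite deterministic set of times $\cT_l\subset(0,T]$. The quantity to be estimated is the value $\pi(x)$ of the invariant density at a given point. Let $\varphi_l(t)$ be the last element of $\{0\}\cup\cT_l$ that does not exceed $t$. Following Amorino and Gloter \cite{AG}, we summarize the design by two numbers. The \emph{step} $\Delta$ is the longest gap in any of the sets $\{0\}\cup\cT_l\cup\{T\}$, and the \emph{asynchronicity} is
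\[
\Delta':=\sup_{t\le T}\max_{i,j}|\varphi_i(t)-\varphi_j(t)|\le\Delta .
\]
We are interested in large $T$ and small $\Delta$.

Data of this kind arise when assets are traded, or sensors are read, at different moments. Treating such records as simultaneous distorts the dependence between the components. For the quadratic covariation this distortion is removed by the estimator of Hayashi and Yoshida \cite{HY}. We ask how much of it can be removed for the stationary law.

With a continuous record, kernel estimators of $\pi$ converge faster than with independent data. This was shown for reversible diffusions with unit diffusion matrix by Dalalyan and Rei{\ss} \cite{DR} and Strauch \cite{St}. The anisotropic minimax rate for the model \eqref{eq:model} was found in \cite{AGc}. For synchronous discrete data, \cite{AG} gives a rate $R(T,\Delta)$, recalled in \eqref{eq:sync}; the scalar case, including a lower bound, is treated in \cite{AGm}. For asynchronous data, \cite{AG} bounds the additional bias by $\sqrt{\Delta'}$, and therefore needs $\Delta'$ to be as small as the quadratic risk itself. Its variance bounds also leave out a range of steps, and lose a logarithm when $\beta_2=\beta_3$. To our knowledge these are the best asynchronous results for the model \eqref{eq:model}, and no lower bound accompanies them.

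Suppose that $a$ is $C^r$, that $b$ is $C^{r-1}$, and that $\pi$ has smoothness $\beta_1\le\dots\le\beta_d$, where $1\le r<\beta_2$. The value $r=1$ covers the class of coefficients of \cite{AG}. Define
\begin{equation}\label{eq:kappa}
\kappa_-:=\frac{r+1}{1+\frac1{\beta_2}},\qquad
\kappa_+:=\frac{2(r+1)}{1+\frac1{\beta_1}+\frac1{\beta_2}},\qquad
\kappa:=\begin{cases}\kappa_-&\text{if }\beta_1\le\kappa_-,\\ \min(\beta_1,\kappa_+)&\text{if }\beta_1>\kappa_-.\end{cases}
\end{equation}
Then $\kappa\ge\kappa_->r\ge1$. Theorem \ref{th:upper} gives an explicit estimator such that, for every design,
\[
\sup_{(a,b)}\E|\hat\pi(x)-\pi(x)|^2\lesssim R(T,\Delta)+(\Delta')^{\kappa-\eps}.
\]
No relation between $T$, $\Delta$ and $\Delta'$ is assumed, and $\eps=0$ is allowed in two of the three regimes. Theorem \ref{th:lower} shows that $\kappa$ is sharp: if the observation times of the first two components are $\delta$ apart, every estimator has maximal risk at least $\delta^{\kappa+\eps}$, even when $T$ is an arbitrarily large power of $1/\delta$. Since $\kappa<2(r+1)$, the cost of asynchronicity is eventually dictated by the smoothness of the coefficients, however smooth $\pi$ may be.

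The estimator extrapolates each component to a common instant. Extrapolation is a classical tool for diffusions \cite{TT}. The closest use of it that we know is by Maillet and Szymanski \cite{MS}, who correct the bias of pre-averaging for synchronous noisy data with unit diffusion matrix. For a $C^{r-1}$ drift and a window of length $\delta$, their expansion has a remainder $\delta^{r/2}$, which would correspond here to the exponent $r$. We go beyond this order by expanding the semigroup and its adjoint at the same time, so that their two remainders multiply.

For the lower bound we apply rapidly oscillating changes of variables to one fixed diffusion. The oscillation acts like a measurement noise whose marginal laws are visible in asynchronous data, while its cross-covariance is not. The construction uses two-scale expansions, as in homogenization \cite{BLP}. It prescribes a covariance by superposing divergence-free waves, a device familiar from convex integration \cite{DS}.

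Section \ref{s:model} lists the assumptions and Section \ref{s:known} recalls the known rates. Section \ref{s:main} contains the estimator and the results. The upper bounds are proved in Section \ref{s:up} and the lower bounds in Section \ref{s:low}. The lemmas are proved in the appendix.

\section{Model Assumptions}\label{s:model}

For $s>0$, let $\lfloor s\rfloor$ be the largest integer strictly below $s$. The norm $\norm{\cdot}_{C^s}$ adds the sup norms of the derivatives of order at most $\lfloor s\rfloor$ and the $(s-\lfloor s\rfloor)$-H\"older seminorms of those of order $\lfloor s\rfloor$. Thus $\norm{\cdot}_{C^1}$ is the Lipschitz norm. We let $\norm{\cdot}_{C^0}$ be the sup norm. Fix real numbers $r\ge1$ and $M\ge1$, and put $\tilde a:=aa^T$.

\medskip\noindent
\textbf{A1}: \emph{The functions $a$ and $b$ are Lipschitz, $\norm{a}_{C^r}\le M$, $\norm{b}_{C^{r-1}}\le M$ and $\tilde a\ge M^{-1}\mathrm{Id}$.}

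\medskip\noindent
\textbf{A2 (Drift condition)}: \emph{$y\cdot b(y)\le-|y|/M$ whenever $|y|\ge M$.}

\medskip\noindent
For $r<2$, no constant below depends on the Lipschitz constant of $b$.

Let $L=\frac12\tilde a:\nabla^2+b\cdot\nabla$ be the generator, $P_t$ the semigroup and $p_t$ the transition density. We use two standard facts, with constants that are uniform under A1--A2. First, $L$ is a divergence form operator with a bounded drift, so Aronson's estimates \cite{Ar} apply. With $\gamma_t$ the density of $N(0,t\,\mathrm{Id})$, they read
\begin{equation}\label{eq:gauss}
c\,\gamma_{ct}(z-y)\le p_t(y,z)\le C\gamma_{Ct}(z-y),\qquad 0<t\le2.
\end{equation}
Second, the function $v(y)=\exp(c_0\sqrt{1+|y|^2})$ satisfies $Lv\le-cv+C$ for small $c_0$. By \eqref{eq:gauss} and Harris' theorem \cite{HM}, there is a unique invariant density $\pi$, and
\begin{equation}\label{eq:mix}
\int\Big|P_tg-\int g\pi\Big|\,\pi\le Ce^{-ct}\norm{g}_\infty .
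\end{equation}
Moreover $\int v\pi\le C$, so \eqref{eq:gauss} bounds $\pi$ below by a positive constant on each compact set. The process is always started from $\pi$.

\begin{definition}
Let $\beta=(\beta_1,\dots,\beta_d)$ with $0<\beta_1\le\dots\le\beta_d$. The class $\mathcal H_d(\beta,M)$ consists of the functions on $\R^d$ whose restriction to any line parallel to the $l$-th axis has $C^{\beta_l}$ norm at most $M$, for $l=1,\dots,d$.
\end{definition}

\begin{definition}
The class $\Sigma_r=\Sigma_r(\beta,M)$ consists of the pairs $(a,b)$ that satisfy A1--A2 and whose invariant density lies in $\mathcal H_d(\beta,M)$.
\end{definition}

The classes $\tilde\Sigma\subset\Sigma$ of \cite{AG} are contained in $\Sigma_1(\beta,M)$ for $M$ large. The point $x$ is fixed. Constants $c,C$ may change from line to line, and never depend on $(a,b)\in\Sigma_r$, on $T$, on the design or on the bandwidths.

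\section{Continuous and discrete observations, known rates}\label{s:known}

Put $S:=\sum_{l\ge1}1/\beta_l$ and $S_3:=\sum_{l\ge3}1/\beta_l$. In the notation of \cite{AG}, $S=d/\bar\beta$ and $S_3=(d-2)/\bar\beta_3$. Let $L_T:=1$ if $d\ge3$ and $\beta_2=\beta_3$, and $L_T:=\log T$ otherwise. For synchronous equidistant data, Theorems 1--3 of \cite{AG} bound the quadratic risk by a multiple of
\begin{equation}\label{eq:sync}
R(T,\Delta):=\Big(\frac{L_T}{T}\Big)^{\frac2{2+S_3}}+\Big(\frac\Delta T\Big)^{\frac2{2+S}} .
\end{equation}
The first term is the rate for a continuous record \cite{AGc}. The second is the rate for $T/\Delta$ independent observations.

For asynchronous data, $d\ge3$ and $n\asymp T/\Delta$ observations per component, Theorems 4 and 5 of \cite{AG} give the following rates over $\tilde\Sigma$.
\begin{itemize}
\item The rate $R_1=(\log T/T)^{2/(2+S_3)}$, if $\Delta\le R_1^{(1/\beta_1+1/\beta_2)/2}$ and $\Delta'\le R_1$.
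\item The rate $R_2=n^{-2/(2+S)}$, if $\Delta\ge R_2^{S/d}$ and $\Delta'\le R_2$.
\end{itemize}

\section{Main results, asynchronous framework}\label{s:main}

\subsection{Construction of the estimator}

Let $K$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta_d\rceil$. Write $K_u=u^{-1}K(\cdot/u)$. Bandwidths always satisfy $0<h_1\le\dots\le h_d\le1$, and $H:=h_1\cdots h_d$.

Fix an integer $k\ge1$ and put $\ell:=(4dk+1)\Delta$. We assume $\ell\le1\le T$. Let $N$ be the integer part of $T/\ell$, and consider the blocks $(i\ell,(i+1)\ell]$, $0\le i<N$.

\begin{lemma}\label{l:design}
Suppose that the $i$-th block contains no point of $\cT_1\cap\dots\cap\cT_d$. Then $\Delta'>0$, and every interval $(u,u+2\Delta']\subset(i\ell,i\ell+4dk\Delta']$ meets each of the sets $\cT_l$.
\end{lemma}

If the $i$-th block contains a common observation time, take the first one, $t$, and put $Y_i:=\prod_lK_{h_l}(x_l-X^l_t)$. Otherwise, for $l\le d$ and $j\le k$, let $t_{l,j}$ be the first point of $\cT_l$ in
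\[
i\ell+4\Delta'\big((l-1)k+j-1\big)+(0,2\Delta'],
\]
and put
\[
Y_i:=K_{h_1}(x_1-X^1_{t_{1,1}})\prod_{l=2}^d\sum_{j=1}^kw_{l,j}K_{h_l}(x_l-X^l_{t_{l,j}}),
\qquad w_{l,j}:=\prod_{j'\ne j}\frac{t_{1,1}-t_{l,j'}}{t_{l,j}-t_{l,j'}} .
\]
The times $t_{l,j}$ increase in lexicographic order, so the least smooth component is read first. They are at least $2\Delta'$ apart, so $|w_{l,j}|\le(2dk)^{k-1}$. By Lagrange's formula, $\sum_jw_{l,j}g(t_{l,j})=g(t_{1,1})$ for every polynomial $g$ of degree less than $k$. The estimator is
\[
\hat\pi_{h,k}(x):=\frac1N\sum_{i=0}^{N-1}Y_i .
\]

\subsection{Upper bounds}

The variance bound does not involve the asynchronicity.

\begin{proposition}\label{p:var}
For every design and every $(a,b)\in\Sigma_r$,
\[
\mathrm{Var}\big(\hat\pi_{h,k}(x)\big)\le\frac CT\Big(\frac\Delta H+\int_0^1\prod_{l=1}^d\frac1{h_l\vee\sqrt t}\,dt+\log\frac1H\Big).
\]
\end{proposition}

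For the bias there is a first order bound, valid for any $h_1$, and a second order bound.

\begin{proposition}\label{p:bias}
Let $\sigma\in(0,1)$, let $q$ be an integer with $\sigma(2q-1)\ge r$, and take $k=2dq$. Put $\rho:=\sqrt{\Delta'}$. For every design and every $(a,b)\in\Sigma_r$,
\[
\big|\E\hat\pi_{h,k}(x)-\pi(x)\big|\le C\sum_{l=1}^dh_l^{\beta_l}+CB,
\]
where one may take
\begin{itemize}
\item[(a)] $B=\rho^{r+1}/h_2$, if $h_2\ge\rho^{1-\sigma}$;
\item[(b)] $B=\rho^{2(r+1)}/(h_1h_2)$, if $h_1\ge\rho^{1-\sigma}$ and $\beta_1>r$.
\end{itemize}
\end{proposition}

The two propositions give our first main result.

\begin{theorem}\label{th:upper}
Let $d\ge2$, $1\le r<\beta_2$ and $\eps\in(0,1)$, and let $\kappa$ be given by \eqref{eq:kappa}. Put
\[
\eta^2:=R(T,\Delta)+(\Delta')^{\kappa-\eps},\qquad h_l:=\eta^{1/\beta_l}.
\]
There are $k$, $C$, $T_0$ and $\Delta_0>0$ such that, for every design with $T\ge T_0$ and $\Delta\le\Delta_0$,
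\[
\sup_{(a,b)\in\Sigma_r}\E\big|\hat\pi_{h,k}(x)-\pi(x)\big|^2\le C\big(R(T,\Delta)+(\Delta')^{\kappa-\eps}\big).
\]
Unless $\kappa_-<\beta_1\le\kappa_+$, the same holds with $\eps=0$.
\end{theorem}

For $\beta_2>1$, the case $r=1$ contains both asynchronous results of Section \ref{s:known}. It weakens the condition on $\Delta'$ by a power, covers all steps and the dimension $d=2$, and removes the logarithm when $\beta_2=\beta_3$. It does not require the coefficients to be $C^3$.

\subsection{Lower bounds}

For a given design, the minimax risk is
\[
\cR:=\inf_{\tilde\pi}\sup_{(a,b)\in\Sigma_r}\E|\tilde\pi-\pi(x)|^2,
\]
where the infimum is over all measurable functions of the observations. We call a design \emph{$\delta$-separated} if $\cT_1\cap\cT_2=\emptyset$ and distinct points of $\cT_1\cup\cT_2$ are at least $\delta$ apart. The basic example is the staggered design $\cT_l=\{(i+l/d)\Delta:i\ge0\}\cap(0,T]$. It is $(\Delta/d)$-separated and has $\Delta'=(1-1/d)\Delta$.

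\begin{theorem}\label{th:lower}
Let $d\ge2$ and $1\le r<\beta_2$. There is $M_0=M_0(d,r,\beta,x)$ such that the following holds for $M\ge M_0$. For all $\eps>0$ and $A>0$ there is $\delta_0>0$ such that every $\delta$-separated design with $\delta\le\delta_0$ and $T\le\delta^{-A}$ satisfies
\[
\cR\ge\delta^{\kappa+\eps}.
\]
This remains true if $X^3,\dots,X^d$ are observed continuously.
\end{theorem}

Taking the staggered design and $A$ large, we see that no estimator satisfies Theorem \ref{th:upper} with a larger number in place of $\kappa$.

To describe the whole risk we also need two simpler bounds, which do not come from the asynchronicity. The first is due to \cite{AGc} for a slightly different class, and the second is proved in \cite{AGm} for $d=1$. We include short proofs for our class.

\begin{proposition}\label{p:low}
Let $1\le r<\beta_1$ and $M\ge M_0$. For $T$ large, $\delta\le1$ and every $\delta$-separated design,
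\[
\cR\ge c\,T^{-2/(2+S_3)}\qquad\text{and}\qquad\cR\ge c\,(\delta/T)^{2/(2+S)}.
\]
\end{proposition}

Since $\Delta'\le\Delta$, Theorems \ref{th:upper} and \ref{th:lower} and Proposition \ref{p:low} immediately give the minimax exponent.

\begin{corollary}
Let $1\le r<\beta_1$, $M\ge M_0$ and $u,c>0$. Along any sequence of $c\Delta$-separated designs with $T\to\infty$ and $\Delta=T^{-u+o(1)}$,
\[
\lim\frac{\log(1/\cR)}{\log T}=\min\Big\{\frac2{2+S_3},\ \frac{2(1+u)}{2+S},\ u\kappa\Big\}.
\]
In particular, the exponent of the continuous rate is attained if and only if
\[
u\ge\frac1{2+S_3}\max\Big\{\frac1{\beta_1}+\frac1{\beta_2},\ \frac2\kappa\Big\}.
\]
\end{corollary}

The first entry of the last maximum gives the synchronous threshold of \cite{AG}. If all the $\beta_l$ equal $\beta$, then $\kappa=\beta\min\{1,2(r+1)/(\beta+2)\}$, so asynchronicity leaves the threshold unchanged exactly when $\beta\le2r$.

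For example, take $d=3$, $\beta=(4,4,4)$ and the staggered design. The continuous rate is $T^{-8/9}$. It is reached in \cite{AG}, up to a logarithm, for $\Delta\lesssim(\log T/T)^{8/9}$. The true threshold is $\Delta=T^{-1/3+o(1)}$ for $r=1$, and $\Delta=T^{-2/9+o(1)}$ for $r=2$.

Two points remain open. We determine the power of the asynchronicity, but not possible logarithmic factors. Also, sharpness is proved for the classes $\Sigma_r$. In the class $\tilde\Sigma$ of \cite{AG} the drift is uniformly Lipschitz as well. Theorem \ref{th:upper} applies to that class with $r=1$. Our hypotheses are $C^\infty$, so for $\beta_2>2$ and suitable constants Theorem \ref{th:lower} applies to it with $r=2$. For $\tilde\Sigma$ we thus locate the exponent only between these two values of $\kappa$.

\section{Proof of main results, upper bounds}\label{s:up}

\subsection{Proof of Proposition \ref{p:var}}
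\begin{proof}
As in \cite{AG}, we use Gaussian bounds for short lags and mixing for long ones. By \eqref{eq:gauss} and the Markov property, given $X_u=y$, the joint law of $X$ at up to $d$ times in $(u,u+2]$ is at most $C$ times the corresponding law of a scaled Brownian motion started from $y$. The latter has independent components. Hence, for functions $g_l\ge0$, $t>0$ and times $t_l\in[u+t,u+2]$,
\begin{equation}\label{eq:prod}
\E\Big[\prod_lg_l(X^l_{t_l})\,\Big|\,X_u\Big]\le C\prod_l\min\big(\norm{g_l}_\infty,t^{-1/2}\norm{g_l}_1\big),
\qquad\E\prod_lg_l(X^l_{t_l})\le C\prod_l\norm{g_l}_1 .
\end{equation}
For the second bound we integrated over $y$ and used $\pi\le M$.

Each $Y_i$ is a linear combination of at most $k^{d-1}$ products of kernels, with bounded coefficients. Thus $\E|Y_i|\le C$, $\E Y_i^2\le C/H$ and $|Y_i|\le C/H$.

Let $j\ge i+2$, and let $t=(j-i-1)\ell$ be the distance between the two blocks. Apply \eqref{eq:prod} with $u=j\ell-\min(t,1)$, and also \eqref{eq:mix} when $t>1$. This gives $|\mathrm{Cov}(Y_i,Y_j)|\le C\Gamma(t)$, where
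\[
\Gamma(t):=\prod_l(h_l\vee\sqrt t)^{-1}\quad(t\le1),\qquad\Gamma(t):=\min(1,H^{-2}e^{-ct})\quad(t>1).
\]
The function $\Gamma$ is nonincreasing. Using the Cauchy--Schwarz inequality for $|i-j|\le1$, we get
\[
\mathrm{Var}\big(\hat\pi_{h,k}(x)\big)\le\frac CN\Big(\frac1H+\frac1\ell\int_0^\infty\Gamma\Big).
\]
Finally $N\ell\ge T/2$, $\int_1^\infty\Gamma\le C(1+\log(1/H))$ and $\int_0^1\Gamma\ge1$.
\end{proof}

\subsection{Proof of Proposition \ref{p:bias}}
\begin{proof}
Put $f_l(y):=K((x_l-y_l)/h_l)$, and let $(\cdot,\cdot)_\pi$ be the scalar product of $L^2(\pi)$. In products of functions and operators, each operator acts on everything to its right. For $s\in[0,4dk\rho^2]^{d-1}$, set $u_1=0$, $u_{l+1}=u_l+s_l$ and
\[
F(s):=\E\prod_{l=1}^df_l(X_{u_l})=\big(f_1,P_{s_1}f_2P_{s_2}\cdots P_{s_{d-1}}f_d\big)_\pi .
\]
Taylor's formula, applied to one coordinate at a time, gives the usual bound $|F(0)/H-\pi(x)|\le C\sum_lh_l^{\beta_l}$. This settles the blocks that contain a common time.

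For the other blocks it is enough to find a polynomial $\bar F$, of degree less than $2q$ in each $s_j$, such that
\begin{equation}\label{eq:goal}
|F-\bar F|\le CBH\qquad\text{on }[0,4dk\rho^2]^{d-1}.
\end{equation}
Indeed, regard $F$ and $\bar F$ as functions of $(u_2,\dots,u_d)$. By stationarity, $H\,\E Y_i$ is the sum of the values of $F$ at the points $u_l=t_{l,j_l}-t_{1,1}$, with the bounded weights $\prod_{l\ge2}w_{l,j_l}$. The same sum for $\bar F$ equals $\bar F(0)$, because $\bar F$ has total degree less than $k$. So \eqref{eq:goal} implies $|H\,\E Y_i-F(0)|\le CBH$.

Let $P_t^*$ be the adjoint of $P_t$ in $L^2(\pi)$. For a nonempty set $I\subset\{1,\dots,d\}$, put
\[
h_I:=\min_{l\in I}h_l,\qquad\omega_I(y):=\prod_{l\in I}e^{-|y_l-x_l|/h_l}.
\]
If $h_I\ge\rho$, then $\omega_I(z)\le\omega_I(y)e^{d|z-y|/\rho}$. So \eqref{eq:gauss} gives, for $0<t\le4dk\rho^2$,
\begin{equation}\label{eq:weight}
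\int\big(p_t(y,z)+p_t(z,y)\big)\omega_I(z)\,dz\le C\omega_I(y).
\end{equation}
The main tool is the following lemma.

\begin{lemma}\label{l:exp}
Let $l_1,\dots,l_p$ be an enumeration of a set $I$ with $h_I\ge\rho^{1-\sigma}$, and let $s_1,\dots,s_p$ range over $[0,4dk\rho^2]$.

1) There is a polynomial $G$ in $(s_1,\dots,s_p)$, of degree less than $q$ in each variable, whose coefficients are bounded functions on $\R^d$, such that
\[
\big|P_{s_1}f_{l_1}\cdots P_{s_p}f_{l_p}-G\big|\le C\rho^{r+1}h_I^{-1}\,\omega_I .
\]

2) If $\beta_1>r$ and $\zeta\in C_c^\infty(\R^d)$ is fixed, there is a polynomial $G^*$ of the same kind such that, almost everywhere,
\[
\pi\,\big|P^*_{s_1}f_{l_1}\cdots P^*_{s_p}(\zeta f_{l_p})-G^*\big|\le C\rho^{r+1}h_I^{-1}\,\omega_I .
\]
\end{lemma}

$\bullet$ \emph{Case (a).} Apply the first point with $I=\{2,\dots,d\}$ and take $\bar F=(f_1,G)_\pi$. Since $\int|f_1|\omega_I\pi\le CH$, we obtain \eqref{eq:goal}.

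$\bullet$ \emph{Case (b).} Take $\zeta$ equal to $1$ on $x+[-2,2]^d$. Define $\tilde F$ like $F$, with $\zeta f_1$ in place of $f_1$. If $\prod_lf_l(X_{u_l})\ne0$ and $\zeta(X_0)\ne1$, then $|X_{u_l}-X_0|\ge1$ for some $l$. Hence, by \eqref{eq:gauss} and $H\ge\rho^d$,
\[
|F-\tilde F|\le Ce^{-c/\rho^2}\le CBH .
\]

Fix $j\le d-1$ and write $\tilde F(s)=(U,P_{s_j}V)_\pi$, where
\[
U:=f_jP^*_{s_{j-1}}\cdots f_2P^*_{s_1}(\zeta f_1),\qquad V:=f_{j+1}P_{s_{j+1}}\cdots P_{s_{d-1}}f_d ,
\]
with $U=\zeta f_1$ if $j=1$ and $V=f_d$ if $j=d-1$. The finite difference of $\tilde F$ in the variable $s_j$, of order $2q$ and step $t$, equals
\begin{equation}\label{eq:split}
\big(U,P_{s_j}(P_t-1)^{2q}V\big)_\pi=\big((P_t^*-1)^qU,\ P_{s_j}(P_t-1)^qV\big)_\pi .
\end{equation}
Here $s_j+2qt\le4dk\rho^2$. The two factors on the right are differences of order $q$ of the maps $u\mapsto P_u^*U$ and $u\mapsto P_uV$. Such differences annihilate polynomials of degree less than $q$. Lemma \ref{l:exp} therefore gives
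\[
\pi\,|(P_t^*-1)^qU|\le C\frac{\rho^{r+1}}{h_1}\,\omega_{\{1,\dots,j\}},\qquad
|P_{s_j}(P_t-1)^qV|\le C\frac{\rho^{r+1}}{h_2}\,\omega_{\{j+1,\dots,d\}} .
\]
As $\int\omega_{\{1,\dots,d\}}=2^dH$, the difference \eqref{eq:split} is at most $CBH$ in absolute value.

Whitney's theorem \cite{Wh} states that the uniform distance from a continuous function on a compact interval to the polynomials of degree less than $2q$ is at most $C_q$ times the supremum of its differences of order $2q$. Let $\Pi_j$ be Lagrange interpolation in $s_j$ at $2q$ equidistant nodes of $[0,4dk\rho^2]$. It is a projection onto these polynomials, and its norm depends only on $q$. So $|\tilde F-\Pi_j\tilde F|\le CBH$ for every $j$. Since
\[
1-\Pi_1\cdots\Pi_{d-1}=\sum_{j=1}^{d-1}\Pi_1\cdots\Pi_{j-1}(1-\Pi_j),
\]
the polynomial $\bar F:=\Pi_1\cdots\Pi_{d-1}\tilde F$ satisfies \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
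\begin{proof}
For $T_0$ large and $\Delta_0$ small we have $T^{-1/2}\le\eta\le1/2$.

We first bound the variance. If $d\ge3$, the integral in Proposition \ref{p:var} is at most
\[
\prod_{l\ge4}\frac1{h_l}\int_0^\infty\frac{dt}{\sqrt t\,(h_2\vee\sqrt t)(h_3\vee\sqrt t)}=\frac{4+2\log(h_3/h_2)}{\prod_{l\ge3}h_l}.
\]
If $d=2$, it is at most $2+2\log(1/h_2)$. In both cases this integral and $\log(1/H)$ are at most $CL_T\eta^{-S_3}$. The variance is thus at most $CT^{-1}(\Delta\eta^{-S}+L_T\eta^{-S_3})$. This is at most $C\eta^2$, because $\eta^2\ge R(T,\Delta)$.

For the bias, note that $\sum_lh_l^{\beta_l}=d\eta$ and $\eta\ge\rho^{\kappa-\eps}\ge\rho^\kappa$.

$\bullet$ If $\beta_1\le\kappa_-$, then $h_2\ge\rho^{\kappa_-/\beta_2}$, and $\kappa_-/\beta_2=(r+1)/(\beta_2+1)<1$. Case (a) of Proposition \ref{p:bias} applies, also when $\eps=0$. It gives $B\le\eta^{(r+1)/\kappa_--1/\beta_2}=\eta$.

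$\bullet$ If $\beta_1>\kappa_-$, then $\beta_1>r$ and $h_1\ge\rho^{(\kappa-\eps)/\beta_1}$. The last exponent is less than $1$, and this remains true for $\eps=0$ if $\beta_1>\kappa_+$. Case (b) applies. Since $\kappa\le\kappa_+$, it gives $B\le\eta^{2(r+1)/\kappa_+-1/\beta_1-1/\beta_2}=\eta$.
\end{proof}

\section{Proof of main results, lower bounds}\label{s:low}

We take $x=0$; translating the constructions below only changes $M_0$. We write $z/h$ for the vector $(z_l/h_l)_l$, $e_l$ for the canonical basis vectors, and $\Phi_\#$ for the image of a measure or density under a map $\Phi$.

All hypotheses are perturbations of one diffusion. Let $v:\R\to\R$ be smooth, even and convex, with $v=0$ on $[-6,6]$ and $v'=1$ on $[7,\infty)$. Let $(Z_t)_{t\in\R}$ be the stationary diffusion with unit diffusion matrix and drift $b_0(z)=(-v'(z_l))_l$. Its components are independent and reversible. Its invariant density $\pi_0\propto\exp(-2\sum_lv(z_l))$ is constant on the cube $\cC:=(-4,4)^d$.

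Let $\Phi-\mathrm{id}$ be smooth, compactly supported in $\cC$ and small in $C^{r+1}$. Then $\Phi$ is a diffeomorphism that preserves $\cC$. By It\^o's formula, $X=\Phi(Z)$ is a stationary solution of \eqref{eq:model} with
\[
a=(D\Phi)\circ\Phi^{-1},\qquad b=b_0+\tfrac12\Big(\sum_l\partial_l^2\Phi\Big)\circ\Phi^{-1},\qquad\pi=\Phi_\#\pi_0 .
\]
So we can fix $M_0$ such that this model is in $\Sigma_r(\beta,M_0)$ whenever $\norm{\Phi-\mathrm{id}}_{C^{r+1}}$ is small enough and $\pi-\pi_0\in\mathcal H_d(\beta,1)$. To check such conditions we use the following interpolation fact. If $\lambda\ge1$ and the derivatives of each order $j\ge0$ of a function are $O(\eta\lambda^j)$, then its $C^s$ norm is $O(\eta\lambda^s)$.

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
Fix a small $\eps>0$; it will be renamed at the end. Put
\[
\rho:=\sqrt\delta,\qquad\lambda:=\rho^{-1-\eps},\qquad\tau:=\lambda^{-\eps},\qquad\alpha:=\tau\lambda^{-(r+1)} .
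\]
Here $\lambda$ is the frequency of the perturbation and $\alpha$ bounds its amplitude. We let $\delta\to0$. Constants may depend on $\eps$ and on the integer $m$ introduced below.

Let $\mathbb T$ be the circle, and let $\av{\cdot}$ denote the average over $\theta\in\mathbb T^p$. Given $h\in[1/\lambda,1]^d$ and a smooth function $g(z,\theta)$ on $\R^d\times\mathbb T^p$, we write $g=O_h(\varsigma)$ if, for all multi-indices $\nu,\nu'$,
\[
|\partial_z^\nu\partial_\theta^{\nu'}g|\le C_{\nu,\nu'}\,\varsigma\prod_lh_l^{-\nu_l}.
\]
The two hypotheses will be $X^\pm=\Phi^\pm(Z)$, where $\Lambda$ is a fixed $p\times d$ matrix and
\begin{equation}\label{eq:form}
\begin{gathered}
\Phi^\pm(z)=z+\phi^\pm(z,\lambda\Lambda z),\qquad\phi^\pm=O_h(\alpha),\\
\operatorname{supp}\phi^\pm\subset\cC\times\mathbb T^p,\qquad\phi^\pm_l=0\ \text{ for }l\ge3 .
\end{gathered}
\end{equation}
Then $\norm{\Phi^\pm-\mathrm{id}}_{C^{r+1}}\le C\alpha\lambda^{r+1}=C\tau\to0$. The next lemma says that a separated design sees only the marginal moments of $\phi^\pm$.

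\begin{lemma}\label{l:tv}
Assume \eqref{eq:form} and let $m\ge2$. Suppose that for each $l\in\{1,2\}$, either $\phi_l^+=\phi_l^-=0$ or, with $l':=3-l$,
\begin{itemize}
\item[(i)] $h_{l'}\ge\rho$, and $|n\cdot\Lambda e_{l'}|\ge c|n|^{-2}$ for all $n\in\mathbb Z^p\setminus\{0\}$;
\item[(ii)] $|\av{(\phi_l^+)^j}-\av{(\phi_l^-)^j}|\le C\alpha^j\tau^m$ on $\R^d$, for $1\le j\le m$.
\end{itemize}
Consider the observations of a $\delta$-separated design, together with the paths of the components $3,\dots,d$. The total variation distance between their laws under the two hypotheses is at most $C(1+T/\delta)\delta^{-2}\lambda^{3/2}\tau^m$.
\end{lemma}

Since $T\le\delta^{-A}$, this distance tends to $0$ once $m$ is large enough. We will construct maps that satisfy the assumptions of the lemma and whose invariant densities satisfy
\begin{equation}\label{eq:sep}
\pi^\pm-\pi_0\in\mathcal H_d(\beta,1),\qquad|\pi^+(0)-\pi^-(0)|\ge c\tau^3\lambda^{-\kappa}.
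\end{equation}
The two-point inequality $\cR\ge\frac18|\pi^+(0)-\pi^-(0)|^2(1-\mathrm{TV})$, see \cite[Theorem 2.2]{Ts}, then gives $\cR\ge c\delta^{(1+\eps)(\kappa+3\eps)}$. As $\eps$ is arbitrarily small, this proves the theorem.

\medskip
$\bullet$ \emph{The case $\kappa\ge\beta_1$.} Here $\kappa=\max(\beta_1,\kappa_-)\le\beta_2$. Put $\eta:=\tau\lambda^{-\kappa}$, $h_2:=\lambda^{-\kappa/\beta_2}$, and $h_l:=1$ for $l\ne2$. Then $h_2\ge1/\lambda$, and $\eta h_2\le\alpha$ because $\kappa\ge\kappa_-$.

Take $g\in C_c^\infty((-1,1)^d)$ with $\partial_2g(0)=1$. For $\theta\in\mathbb T$, let $z\mapsto z+\phi^\pm(z,\theta)$ be the inverse of
\[
y\mapsto y\pm\eta h_2\,g(y/h)\cos\theta\;e_2 .
\]
In the variable $y/h$, this map differs from the identity by $O(\eta)$ in every $C^j$ norm. So $\phi^\pm=\phi_2^\pm e_2=O_h(\eta h_2)$, and \eqref{eq:form} holds with $p=1$ and $\Lambda z=z_1$. The functions $\phi^+$ and $\phi^-$ differ by a shift of half a period in $\theta$, so their moments coincide. Lemma \ref{l:tv} applies for every $m$.

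The first coordinate is not moved. Hence the inverse of $\Phi^\pm$ is the displayed map with $\theta=\lambda y_1$, and
\[
\pi^\pm(y)=\pi_0(y)\pm\pi_0(0)\,\eta\,(\partial_2g)(y/h)\cos(\lambda y_1).
\]
The H\"older norm of the last term is $O(\eta\lambda^{\beta_1})$ in direction $1$, $O(\eta h_2^{-\beta_2})$ in direction $2$, and $O(\eta)$ in the other directions. All of these are $O(\tau)$. Also $\pi^+(0)-\pi^-(0)=2\pi_0(0)\eta$. This proves \eqref{eq:sep}.

\medskip
$\bullet$ \emph{The case $\kappa<\beta_1$.} Here $\kappa=\kappa_+$, and the densities are too smooth to carry an oscillation of the required size. Take $\eps\le1-\kappa/\beta_1$. Put $h_l:=\lambda^{-\kappa/\beta_l}$ for $l=1,2$, and $h_l:=1$ for $l\ge3$. Then
\begin{equation}\label{eq:scales}
\rho\le h_1\le h_2,\qquad\frac1{\lambda h_1}\le\tau,\qquad\alpha\lambda\le\tau,\qquad
\eta:=\frac{\tau\alpha^2}{h_1h_2}=\tau^3\lambda^{-\kappa}.
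\end{equation}
Take $p=3$ and $(\Lambda z)_j:=2^{j/3}(z_2-jz_1)$ for $j=1,2,3$. For $n\ne0$ and $l=1,2$, the number $n\cdot\Lambda e_l$ is a nonzero algebraic integer of $\mathbb Q(2^{1/3})$. Its norm is a nonzero integer and its two other conjugates are $O(|n|)$. So condition (i) of Lemma \ref{l:tv} holds.

Fix $g\in C_c^\infty((-1,1)^d)$ with $\partial_1\partial_2g(0)=1$. The next lemma changes the covariance of the oscillation while keeping its marginal moments.

\begin{lemma}\label{l:match}
For every $m\ge2$ and all small $\delta$, there are $\phi^\pm$ satisfying \eqref{eq:form} with the following properties.
\begin{itemize}
\item[1)] The image $\pi^\pm$ of $\pi_0$ under $z\mapsto z+\phi^\pm(z,\lambda\Lambda z+\theta_0)$ does not depend on $\theta_0\in\mathbb T^3$, and $\pi^-=\pi_0$.
\item[2)] $\av{(\phi_l^+)^j}-\av{(\phi_l^-)^j}=O_h(\alpha^j\tau^m)$ for $l=1,2$ and $1\le j\le m$.
\item[3)] $\av{\phi_1^+\phi_2^+}-\av{\phi_1^-\phi_2^-}=\tau\alpha^2g(z/h)+O_h(\alpha^2\tau^m)$.
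\end{itemize}
\end{lemma}

By the second point, Lemma \ref{l:tv} applies. We take $m$ so large that also $\tau^m\le\tau\eta$, and compute $\pi^+-\pi^-$. Averaging the first point over $\theta_0$ gives, for every test function $G$,
\[
\int G\pi^\pm=\int\av{G(z+\phi^\pm(z,\cdot))}\,\pi_0(z)\,dz .
\]
Expand $G(z+\phi^\pm)$ to order $m$ by Taylor's formula. The remainder is a combination of the terms $(\phi^\pm)^\nu\,\partial^\nu G(z+t\phi^\pm)$, $|\nu|=m+1$, integrated over $t\in[0,1]$. In each of them, for fixed $\theta$ and $t$, take $z+t\phi^\pm$ as the new variable. In the coordinates $z/h$ this change of variables differs from the identity by $O(\alpha/h_1)$ in every $C^j$ norm, and $\alpha/h_1\le\tau^2$ by \eqref{eq:scales}. It therefore preserves $O_h$ bounds. Integrating by parts in all terms, we obtain
\[
\pi^\pm=\pi_0+\pi_0(0)\sum_{\nu\in\mathbb N^2,\ 1\le|\nu|\le m}\frac{(-\partial)^\nu\av{(\phi^\pm)^\nu}}{\nu!}+O_h\big((\alpha/h_1)^{m+1}\big).
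\]
Subtract the two expansions. The remainders and the terms with $\nu_1\nu_2=0$ contribute $O_h(\tau^m)$, by the second point. The terms with $\nu_1\nu_2\ne0$ and $|\nu|\ge3$ are $O_h(\alpha^3h_1^{-2}h_2^{-1})=O_h(\tau\eta)$. The term $\nu=(1,1)$ is given by the third point. Hence
\[
\pi^+-\pi_0=\pi^+-\pi^-=\pi_0(0)\,\eta\,(\partial_1\partial_2g)(z/h)+O_h(\tau\eta).
\]
The H\"older norm of this function in direction $l$ is $O(\eta h_l^{-\beta_l})=O(\tau^3)$. Its value at $0$ is $\pi_0(0)\eta(1+O(\tau))$. This proves \eqref{eq:sep}.
\end{proof}

\subsection{Proof of Proposition \ref{p:low}}
\begin{proof}
In both parts we test $Z$ against one alternative and conclude by the two-point inequality. Below, $c_0>0$ is a small constant and $g\in C_c^\infty((-1,1)^d)$.

$\bullet$ Put $\eta:=T^{-1/(2+S_3)}$, $h_l:=\eta^{1/\beta_l}$ for $l\ge2$, and $h_1:=h_2$. Choose $g$ with $g(0)=1$ and $\int g=0$. Let $\pi:=\pi_0+c_0\eta g(\cdot/h)$, $a=\mathrm{Id}$ and $b=\frac12\nabla\log\pi$. Then $\pi-\pi_0\in\mathcal H_d(\beta,Cc_0)$ and $\norm{b-b_0}_{C^{r-1}}\le C\eta h_2^{-r}\to0$, so the model is in $\Sigma_r$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of the two paths is at most $Cc_0^2\eta^2H(1+Th_2^{-2})\le Cc_0^2$. This gives the first bound.

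$\bullet$ Now put $\eta:=(\delta/T)^{1/(2+S)}$ and $h_l:=\eta^{1/\beta_l}$ for all $l$. If $h_1^2>\delta$, then $T\eta^{2+S_3}=\delta/(h_1h_2)<1$, and the second bound follows from the first. So assume $h_1^2\le\delta$.

Choose $g$ with $\partial_1g(0)=1$. Put $\Psi(y):=y+c_0\eta h_1g(y/h)e_1$ and $X:=\Psi^{-1}(Z)$. Then $\norm{\Psi-\mathrm{id}}_{C^{r+1}}\le C\eta h_1^{-r}\to0$ and $\pi=\pi_0\,(1+c_0\eta(\partial_1g)(\cdot/h))$, so the model is in $\Sigma_r$.

Let $s=\delta/3$. Add to the data the paths of $Z^2,\dots,Z^d$ and the values $Z^1_{t\pm s}$, $t\in\cT_1$. These variables have the same law under both hypotheses, and given them the observations of the first component are independent. So the squared Hellinger distance is at most $1+T/\delta$ times that between the laws of $(Z^1_{-s},X_0,Z^1_s)$ and $(Z^1_{-s},Z_0,Z^1_s)$. By reversibility, the first triple has density
\[
(z',y,z'')\mapsto\pi(y)\,p^1_s(\Psi_1(y),z')\,p^1_s(\Psi_1(y),z''),
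\]
where $p^1$ is the transition density of $Z^1$. The second has the same density with $\pi_0$ and $y_1$ in place of $\pi$ and $\Psi_1(y)$.

The squared Hellinger distance between $p^1_s(u,\cdot)$ and $p^1_s(u',\cdot)$ is at most $C|u-u'|^2/s$. To see this, start $Z^1$ from $u$ and apply Girsanov's theorem to $Z^1_t+(1-t/s)(u'-u)$. The total squared distance is therefore at most
\[
C(T/\delta)\,c_0^2\eta^2H\,(1+h_1^2/\delta)\le Cc_0^2 .
\]
This gives the second bound.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l:design}}
\begin{proof}
The block is longer than $\Delta$, so it meets $\cT_1$. If $\Delta'$ were $0$, every point of $\cT_1$ would be a common time. Hence $\Delta'>0$.

Suppose that $(u,u+2\Delta']$ misses $\cT_l$. Let $s=\varphi_l(u)$, and let $t$ be the successor of $s$ in $\cT_l\cup\{T\}$. Then $u+2\Delta'<t\le u+\Delta<(i+1)\ell\le T$. So $t$ belongs to $\cT_l$ and to the block, and $t-s>2\Delta'$.

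By assumption, $t\notin\cT_j$ for some $j$. Just before $t$, we then have $\varphi_j=\varphi_j(t)$ and $\varphi_l=s$, so $|\varphi_j(t)-s|\le\Delta'$. At time $t$ we have $\varphi_l(t)=t$, so $|t-\varphi_j(t)|\le\Delta'$. Thus $t-s\le2\Delta'$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{l:exp}}
\begin{proof}
1) Convolve $\tilde a$ and $b$ with the kernel $\prod_lK_\rho(y_l)$, taking here a kernel $K$ of order at least $r$. The resulting functions $\tilde a_\rho$ and $b_\rho$ satisfy, for all $i\ge0$,
\begin{equation}\label{eq:moll}
\begin{gathered}
\norm{\tilde a-\tilde a_\rho}_\infty+\rho\norm{b-b_\rho}_\infty\le C\rho^r,\\
\rho^i\norm{\nabla^i\tilde a_\rho}_\infty\le C_i\rho^{i\wedge r},\qquad
\rho^{i+1}\norm{\nabla^ib_\rho}_\infty\le C_i\rho^{(i+1)\wedge r}.
\end{gathered}
\end{equation}
Let $L_\rho$ be the generator with these coefficients, and put $Q_t:=\sum_{j<q}t^jL_\rho^j/j!$.

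Put $\mu:=\rho/h_I\in[\rho,\rho^\sigma]$, $\epsilon_0:=1$, and $\epsilon_j:=\mu^j+\mu\rho^r$ for $j\ge1$. Then
\begin{equation}\label{eq:eps}
\mu^i\epsilon_j\le\epsilon_{i+j}\quad(i,j\ge0),\qquad
\rho^{i\wedge r}\epsilon_j\le2\epsilon_{i+j}\quad(i\ge0,\ j\ge1),\qquad
\epsilon_{2q}\le2\mu\rho^r .
\end{equation}
For the second inequality, use $\rho^i\mu^j\le\mu^{i+j}$ if $i\le r$, and $\rho^r\mu^j\le\mu\rho^r$ if $i>r$. The third follows from $\sigma(2q-1)\ge r$.

Say that a smooth function $g$ has \emph{order $n$} if $\rho^j\norm{\nabla^jg}_\infty\le C_j\epsilon_{n+j}$ for all $j\ge0$. Order $n$ implies order $0$. For $l\in I$ we have $\rho^j\norm{\nabla^jf_l}_\infty\le C_j\mu^j$. So $f_l$ has order $0$, and multiplication by $f_l$ preserves the order.

By Leibniz' rule, $\rho^j\nabla^j(\rho^2L_\rho g)$ is a sum, over $0\le i\le j$, of terms
\[
(\rho^i\nabla^i\tilde a_\rho)(\rho^{j+2-i}\nabla^{j+2-i}g)\qquad\text{and}\qquad(\rho^{i+1}\nabla^ib_\rho)(\rho^{j+1-i}\nabla^{j+1-i}g).
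\]
In each of them $g$ is differentiated at least once. By \eqref{eq:moll} and \eqref{eq:eps}, the operator $\rho^2L_\rho$ thus raises the order by two. Consequently, if $g$ has order $0$ and $t\le4dk\rho^2$, then $Q_tg$ has order $0$ and
\[
\rho^{2q}\norm{L_\rho^qg}_\infty\le C\mu\rho^r,\qquad
\rho^2\norm{(L-L_\rho)Q_tg}_\infty\le C\rho^r(\epsilon_1+\epsilon_2)\le C\mu\rho^r .
\]
Differentiating $s\mapsto P_{t-s}Q_sg$ by means of Dynkin's formula gives
\begin{equation}\label{eq:duh}
P_tg-Q_tg=\int_0^tP_{t-s}\Big[(L-L_\rho)Q_sg+\frac{s^{q-1}}{(q-1)!}L_\rho^qg\Big]ds .
\end{equation}
Suppose also that $g$ is supported in the set $\{y:|y_l-x_l|\le h_l\text{ for }l\in I'\}$, for some $I'\subset I$. Differential operators do not enlarge supports. So $Q_tg$ is supported in the same set, and the bracket in \eqref{eq:duh} is bounded by $C\mu\rho^{r-2}\omega_{I'}$. By \eqref{eq:weight},
\begin{equation}\label{eq:onestep}
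|P_tg-Q_tg|\le C\mu\rho^r\omega_{I'} .
\end{equation}

Take $G:=Q_{s_1}f_{l_1}\cdots Q_{s_p}f_{l_p}$, and replace the operators $P$ by $Q$ one at a time, starting from the right. When $P_{s_i}$ is replaced, \eqref{eq:onestep} applies with $I'=\{l_i,\dots,l_p\}$. The error is carried through the remaining factors by \eqref{eq:weight} and $|f_l|\le C\omega_{\{l\}}$. Each of the $p$ errors is thus at most $C\mu\rho^r\omega_I$, as claimed.

\medskip
2) A function that is $C^{\beta_1}$ along every coordinate direction lies in the isotropic Nikol'skii space of order $\beta_1$, which embeds in $C^r$ for $r<\beta_1$ \cite{Ni}. Hence $\norm{\pi}_{C^r}\le C$. Since $\pi$ is bounded below on compact sets,
\[
b^*:=-b+\pi^{-1}\operatorname{div}(\pi\tilde a)
\]
has $C^{r-1}$ norm at most $C$ on any fixed ball. Put $L^*:=\frac12\tilde a:\nabla^2+b^*\cdot\nabla$.

Let $g\in C_c^\infty$ and $u\in C^2$. Invariance gives
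\[
0=\int L(gu)\,\pi=\int(gLu+uLg+\nabla g\cdot\tilde a\nabla u)\,\pi .
\]
Integrating the last term by parts, we get $(g,Lu)_\pi=(L^*g,u)_\pi$. Apply this to $u=P_s\psi$ with $\psi\in C_c^\infty$, which is a classical solution of Kolmogorov's equation \cite[Chapter 1]{Fr}. After integration in $s$, this yields Dynkin's formula $P_t^*g-g=\int_0^tP_s^*L^*g\,ds$ almost everywhere.

Now repeat the first part with $P^*$ and $L^*$, starting from $\zeta f_{l_p}$, which has order $0$. All functions to which a generator is applied are supported in $\operatorname{supp}\zeta$. We may therefore multiply $b^*$ by a cutoff equal to $1$ on this set, and then \eqref{eq:moll} holds for it. Finally,
\[
\pi(y)P_t^*g(y)=\int\pi(z)g(z)p_t(z,y)\,dz .
\]
So by \eqref{eq:weight}, a bound $\pi|g|\le\varsigma\,\omega_{I'}$ implies $\pi|P_t^*g|\le C\varsigma\,\omega_{I'}$. As $\pi\le M$, the estimate \eqref{eq:onestep} and the propagation of errors remain valid with a factor $\pi$ on the left.
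\end{proof}

\subsection{Proof of Lemma \ref{l:tv}}
\begin{proof}
Let $s=\delta/3$, $\bar Z=(Z^1,Z^2)$, and let $\bar p$ be the transition density of $\bar Z$. The paths of $X^l=Z^l$, $l\ge3$, are part of the data. We add the values $\bar Z_{t\pm s}$ for $t\in\cT_1\cup\cT_2$. All these variables have the same law under both hypotheses. The intervals $[t-s,t+s]$ are disjoint. So, given these variables, the $\bar Z_t$ are independent, with densities proportional to
\[
w(z)=\bar p_s(z',z)\,\bar p_s(z,z''),\qquad z'=\bar Z_{t-s},\quad z''=\bar Z_{t+s}.
\]
Total variation is subadditive for product measures. The distance is therefore at most $1+T/\delta$ times the supremum, over $l\in\{1,2\}$ and over the frozen coordinates $z_3,\dots,z_d$, of
\begin{equation}\label{eq:local}
\iint\big\lVert(\Phi_l^+)_\#w-(\Phi_l^-)_\#w\big\rVert_{\mathrm{TV}}\;dz''\,\mathbb P(\bar Z_0\in dz').
\end{equation}
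The two maps agree outside $(-4,4)^2$. We may thus multiply $w$ by a smooth cutoff equal to $1$ on this square and supported in $(-5,5)^2$. The drift of $\bar Z$ has bounded derivatives of all orders. Hence the derivatives of order $j$ of $\bar p_s(y,z)$, in either variable, are bounded by $C_js^{-1-j/2}e^{-c_j|z-y|^2/s}$ \cite[Chapter 9]{Fr}. After the cutoff,
\[
\norm{\nabla^jw}_\infty\le C_j\rho^{-j}w_0,\qquad w_0:=\delta^{-2}e^{-|z''|}.
\]
It remains to bound the norm in \eqref{eq:local} by $Cw_0\lambda^{3/2}\tau^m$ when (i) and (ii) hold. Both image measures are supported in $[-6,6]$. By Fourier inversion, it is enough to prove this bound for $\int_\R|J^+(\xi)-J^-(\xi)|\,d\xi$, where
\[
J^\pm(\xi):=\int w(z)\,e^{i\xi\Phi_l^\pm(z)}\,dz_1dz_2 .
\]

$\bullet$ \emph{Frequencies $|\xi|>\lambda^{3/2}$.} We have $\partial_l\Phi_l^\pm\ge1/2$ and $|\partial_l^{j+1}\Phi_l^\pm|\le C_j\lambda^j$. Integrating by parts $j$ times in $z_l$ gives $|J^\pm(\xi)|\le C_jw_0(\lambda/|\xi|)^j$. These frequencies contribute at most $C_jw_0\lambda^{3/2-j/2}$, which is small enough for $j$ large.

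$\bullet$ \emph{Frequencies $|\xi|\le\lambda^{3/2}$.} Here $|\xi|\alpha\le\tau$, so $e^{i\xi\phi_l^\pm}=O_h(1)$ uniformly in $\xi$. Let $c_n^\pm(z)$ be the Fourier coefficients of this function in $\theta$. By (i), $|\partial_{l'}^jc_n^\pm|\le C_{j,j'}\rho^{-j}|n|^{-j'}$ for all $j,j'$ and $n\ne0$. We have
\[
J^\pm(\xi)=\sum_{n\in\mathbb Z^p}\int w(z)\,c_n^\pm(z)\,e^{i\xi z_l+i\lambda n\cdot\Lambda z}\,dz_1dz_2 .
\]
For $n\ne0$, integrate by parts $j$ times in $z_{l'}$ and use (i). These terms add up to at most
\[
C_jw_0\sum_{n\ne0}\Big(\frac{|n|^2}{\lambda\rho}\Big)^j|n|^{-2j-p-1}\le C_jw_0\rho^{\eps j},
\]
which is at most $Cw_0\tau^m$ for $j$ large. For $n=0$, the Taylor expansion of the exponential and (ii) give
\[
|c_0^+-c_0^-|\le C\sum_{j=1}^m(|\xi|\alpha)^j\tau^m+C(|\xi|\alpha)^{m+1}\le C\tau^m .
\]
So $|J^+-J^-|\le Cw_0\tau^m$ on this range of frequencies, which has length $2\lambda^{3/2}$.
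\end{proof}

\subsection{Proof of Lemma \ref{l:match}}
\begin{proof}
We identify $\R^2$ with the span of $e_1$ and $e_2$.

\medskip\noindent
\emph{Step 1: a finite-dimensional family.} Consider a parameter $y=(s,(y_{j,i}))$, with $s\in\R^2$, $1\le j\le3$ and $1\le i\le m-1$. Put
\[
u_j(\theta_j;y):=\cos\theta_j+\sum_{i=1}^{m-1}y_{j,i}\cos(i\theta_j),\qquad
F(y,\theta):=s+\sum_{j=1}^3u_j(\theta_j;y)\,(e_1+je_2).
\]
For $v\in\R^2$, let $\mathcal P(v):=(v_1,\dots,v_1^m,v_2,\dots,v_2^m,v_1v_2)$. We claim that the differential $\mathcal J$ of $y\mapsto\av{\mathcal P(F(y,\cdot))}$ at $y=0$ is onto $\R^{2m+1}$.

Regard $\theta$ as a uniform random variable. The $u_j$ are then independent and centred. At $y=0$, the derivative of $\av{u_j^{i+1}}$ in $y_{j,i'}$ is $(i+1)\av{\cos^i\theta_j\cos(i'\theta_j)}$. It vanishes for $i'>i$ and equals $(i+1)2^{-i}$ for $i'=i$. Hence $s$ and the moments of orders $2,\dots,m$ of the $u_j$ are local coordinates near $y=0$. The same is true of $s$ and the cumulants $k_{j,2},\dots,k_{j,m}$ of the $u_j$.

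The vector $\av{\mathcal P(F)}$ is related by a polynomial diffeomorphism to the corresponding cumulants of $F$. These are
\[
s_1,\quad s_2,\quad\sum_jk_{j,i}\ \text{ and }\ \sum_jj^ik_{j,i}\quad(2\le i\le m),\quad\sum_jj\,k_{j,2}.
\]
They are linearly independent forms in the new coordinates; for $i=2$ this is a Vandermonde determinant. The claim follows. Fix a right inverse $\mathcal J^+$ of $\mathcal J$.

\medskip\noindent
\emph{Step 2: realization by diffeomorphisms.} Now let $y=y(z)=O_h(\tau)$ be a smooth function supported in $(-2,2)^d$. Fix $\chi\in C_c^\infty(\cC)$ equal to $1$ on $[-3,3]^d$. Let $U_j$ be the centred periodic primitive of $u_j$ in $\theta_j$, let $\nabla^\perp=(\partial_2,-\partial_1)$, and put
\[
\psi_y(z,\theta):=\chi(z)\sum_j2^{-j/3}U_j(\theta_j;y(z)),\qquad
V_y:=\chi\sum_ju_j\,(e_1+je_2)+\lambda^{-1}\nabla_z^\perp\psi_y .
\]
By the definition of $\Lambda$, for every $\theta_0$,
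\[
\alpha V_y(z,\lambda\Lambda z+\theta_0)=\frac\alpha\lambda\,\nabla^\perp\big[\psi_y(z,\lambda\Lambda z+\theta_0)\big].
\]
This vector field is divergence free and supported in $\cC$, so its flow preserves $\pi_0$. The flow at time $t$ is $z\mapsto z+\alpha D_y(t;z,\lambda\Lambda z+\theta_0)$, where $D_y(t;z,\theta)$ solves
\begin{equation}\label{eq:ode}
\partial_tD_y=V_y(z+\alpha D_y,\ \theta+\alpha\lambda\Lambda D_y),\qquad D_y(0)=0 .
\end{equation}
Follow the flow up to time $1$ and then apply the map $z\mapsto z+\alpha s(z)$, which does not depend on $\theta_0$. The composition is $z\mapsto z+\phi_y(z,\lambda\Lambda z+\theta_0)$, with
\[
\phi_y:=\alpha\big(D_y(1)+s(z+\alpha D_y(1))\big).
\]
It maps $\pi_0$ to $(\mathrm{id}+\alpha s)_\#\pi_0$ for every $\theta_0$. So the first point holds with $\phi^-=\phi_0$ and $\phi^+=\phi_y$, for any choice of $y$.

\medskip\noindent
\emph{Step 3: linearization.} Let $y,y'$ be as in Step 2, with $y-y'=O_h(\varsigma)$. We claim that
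\begin{equation}\label{eq:lin}
\alpha^{-1}\phi_y=\chi F(0,\theta)+O_h(\tau),\qquad
\alpha^{-1}(\phi_y-\phi_{y'})=F(y,\theta)-F(y',\theta)+O_h(\tau\varsigma).
\end{equation}
The functions $\psi_y$ and $V_y$ are affine in $y$. By \eqref{eq:scales}, the operator $\lambda^{-1}\nabla_z^\perp$ gains a factor $\tau$ in $O_h$ bounds. So \eqref{eq:lin} holds with $V_y+s$ in place of $\alpha^{-1}\phi_y$.

The right-hand side of \eqref{eq:ode} has bounded derivatives of all orders in $(D_y,z/h,\theta)$, and $V_y-V_{y'}=O_h(\varsigma)$. Differentiating the equation and applying Gronwall's lemma gives $D_y=O_h(1)$ and $D_y-D_{y'}=O_h(\varsigma)$, uniformly in $t\le1$.

For a function $G(z,\theta)$, write $G^y:=G(z+\alpha D_y,\theta+\alpha\lambda\Lambda D_y)$. In the variables $(z/h,\theta)$, the shift of the arguments is $D_y$ multiplied by a matrix of norm at most $C\alpha\lambda\le C\tau$. So $G=O_h(1)$ implies
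\[
G^y-G=O_h(\tau),\qquad G^y-G^{y'}=O_h(\tau\varsigma).
\]
Apply these bounds to $V_{y'}$, $s'$, $(V_y-V_{y'})/\varsigma$ and $(s-s')/\varsigma$. Since $\alpha^{-1}\phi_y=\int_0^1(V_y)^y\,dt+s^y|_{t=1}$, the claim \eqref{eq:lin} follows.

In particular $\phi_y$ satisfies \eqref{eq:form}. Moreover $\phi_y=\phi_0$ at all points $z$ farther than $C\alpha$ from the support of $y$. Put $\mathcal M[y](z):=\av{\mathcal P(\alpha^{-1}\phi_y(z,\cdot))}$. Since $\mathcal P$ is a polynomial and $F$ is affine in $y$, \eqref{eq:lin} gives
\begin{equation}\label{eq:newton}
\mathcal M[y]-\mathcal M[y']=\mathcal J(y-y')+O_h(\tau\varsigma)
\end{equation}
on the set where $\chi=1$. Outside this set, both $\mathcal M[y]-\mathcal M[y']$ and $y-y'$ vanish.

\medskip\noindent
\emph{Step 4: iteration.} Let $\mathbf e$ be the last basis vector of $\R^{2m+1}$. Starting from $y^0=0$, define
\[
E^i:=\mathcal M[y^i]-\mathcal M[0]-\tau g(z/h)\,\mathbf e,\qquad y^{i+1}:=y^i-\mathcal J^+E^i .
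\]
We have $E^0=O_h(\tau)$. If $E^i=O_h(\tau^{i+1})$, then $y^{i+1}-y^i=O_h(\tau^{i+1})$, and \eqref{eq:newton} gives
\[
E^{i+1}=E^i+\mathcal J(y^{i+1}-y^i)+O_h(\tau^{i+2})=O_h(\tau^{i+2}).
\]
During the first $m$ steps, $y^i$ remains $O_h(\tau)$ and its support stays within $C\alpha$ of $[-1,1]^d$. So Steps 2 and 3 apply to it when $\delta$ is small. Take $\phi^+:=\phi_{y^m}$ and $\phi^-:=\phi_0$. The bound $E^m=O_h(\tau^m)$ gives the second and third points.
\end{proof}

\end{document}
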